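# Truthful Shapley Prices for Data and Their Statistical Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

The distributional Shapley value prices a data point by its expected contribution to a model trained on samples from a population. Such prices ought to reward good data: a correct example should never have a negative price, and a wrong label should never earn more than the right one. Shapley's axioms imply neither property, and the known truthfulness guarantees for Shapley payments rely on a Bayesian prior.

We show that both properties can be guaranteed without a prior, for every learnable class of binary classifiers, by designing the learner and leaving the Shapley value unchanged. We also determine what each property costs. For VC dimension $d$ and $k$ realizable training examples, nonnegative prices are compatible with the optimal error $\Theta(d/k)$. Truthful prices are not. For large $k$, the optimal worst-case error of a truthful learner is
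$$\Theta\!\left(\frac{d\log k}{k\log\log k}\right).$$
The upper bound holds for every class of VC dimension $d$. The lower bound holds already for linear classifiers, and it persists if a lie may gain any fixed multiple of the average price. A single learner has both properties with error $O(d\log k/k)$.

## 1 Introduction

Paying people for training data requires a rule for setting prices, and the Shapley value has become the standard candidate [GZ19, JDW+19]. It is also used as a diagnostic: low-valued points are suspected of being mislabeled. Ghorbani, Kim and Zou [GKZ20] turned it into a statistical quantity. Their *distributional Shapley value* is the expected payment to a point when the rest of the data set is drawn from a population. They sought a price that reflects the quality of the point itself and that a broker can post in advance.

The evidence that these prices reflect quality is largely experimental. Shapley's axioms divide the accuracy of whatever learner is used, and a wrong label that happens to offset the learner's bias is paid accordingly. Even for threshold functions, a false label can earn about $\log m$ times the average price in a market of $m$ sellers, while the true label of the same point earns nothing. A broker who posts such prices is paying for mislabeled data.

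Since the axioms fix the payment rule, what remains to be designed is the learner. This paper asks whether an accurate learner can make correct data valuable and mislabeling unprofitable, *for every distribution, every point and every market size*.

### Our contributions

**Conceptual.** In Section 2 we call a learner *individually rational* if no correct example has negative value, and *truthful* if no wrong label is worth more than the correct one. The two requirements have different statistical costs. The table gives the best error from $k$ examples, for large $k$, in the worst case over classes of VC dimension $d\ge3$ and realizable distributions.

| Requirement | Error | Source |
|---|---|---|
| None | $\Theta(d/k)$ | [HLW94] |
| Individually rational | $\Theta(d/k)$ | Theorem 2.5 |
| Truthful | $\Theta\big(d\log k/(k\log\log k)\big)$ | Theorem 2.3 |
| Both | $O(d\log k/k)$ | Theorem 3.5 |

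**Algorithmic.** In Section 3 we reduce truthfulness to a linear equation on the cube of labelings, and show how to turn an approximate solution into an exact one. An entropy argument supplies an approximate solution of optimal size. The guarantees hold separately at each training set size, so they also apply to Beta Shapley [KZ22], Data Banzhaf [WJ23] and leave-one-out values.

**Lower bound.** Section 4 is a case study of linear classifiers. Every learner with the optimal error $O(d/k)$ rewards some wrong labels by an unbounded multiple of the average price.

### Related works

Truthful payments for data are known in Bayesian models, through peer prediction [CSZ20] and through semivalues such as the Shapley value [SFT+26]. Our guarantee holds for each realizable distribution separately, and hence under every belief about it. Strategyproof classification [MPR12] concerns agents who care about the resulting classifier, whereas ours care about payment. Diehl and Wilson [DW25] study manipulation by the party that specifies the utility. Large-sample limits of Shapley values for smooth utilities are derived in [THVL26, LLZT26].

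Work on monotone learning [VML19, Pes22, BDK+22] constructs learners for which one more *random* example never increases the expected error. Those results allow noisy labels. We assume realizability and obtain the same conclusion for *every* correct example. Larsen, Pabbaraju and Shetty [LPS26] study the error rates attainable after an adversary adds correct examples.

We use several existing ideas. Leave-one-out symmetrization and one-inclusion graphs are from [HLW94], and selecting an orientation by a convex program appears in [ADD+24]. Predicting with the discrete derivative of a Lipschitz function goes back to Cover [Cov65], and its exponential-weights form appears in [CFH+97]. Appendix A uses the optimality conditions of rate-distortion theory [Bla72], spread distributions as in [ALWZ21], and coordinate sampling as in [IM98]. The embedding in Section 4 is an instance of the fact that classes of VC dimension one have sign rank at most three [AMY16].

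## 2 Truthful Data Valuation

### Preliminaries

Let $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ have VC dimension $1\le d<\infty$. An example is a pair $z=(x,y)$, and $\bar z=(x,1-y)$ has the opposite label. Data sets are multisets. Logarithms are natural. We assume that the set of labelings $\mathcal H$ induces on a tuple of points depends measurably on the tuple.

A *learner* specifies, for each data set $S$ and point $x$, a probability of predicting $1$. Write $\mathrm{err}(z\mid S)$ for the probability that it misclassifies $z$ after training on $S$. For a distribution $\mathcal D$, the potential of $S$ is the population accuracy, and the risk is the expected error:
$$U(S)=1-\mathbb E_{z'\sim\mathcal D}\,\mathrm{err}(z'\mid S),\qquad R_k(\mathcal D)=1-\mathbb E_{S\sim\mathcal D^k}\,U(S).$$
A distribution is *realizable* if it is labeled by some $h\in\mathcal H$, meaning $y=h(x)$ almost surely. Let $\varepsilon_k$ be the supremum of $R_k(\mathcal D)$ over realizable $\mathcal D$.

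For $y\in\{0,1\}^n$, let $y^i$ be $y$ with coordinate $i$ flipped. Distances $|y-y'|$ and Lipschitz constants refer to the Hamming metric. We use two classical facts about the set $V\subseteq\{0,1\}^n$ of labelings that $\mathcal H$ induces on $n$ points.

- **Sauer–Shelah.** For each $I\subseteq[n]$, the set $V$ has at most $(|I|+1)^d$ distinct restrictions to $I$.
- **Orientation [HLW94].** The graph on $V$ with edges $\{y,y^i\}$ can be oriented so that every out-degree is at most $d$.

### 2.1 Incentive requirements

**Definition 2.1 (Distributional Shapley value [GKZ20]).** The value of $z$ in a market of size $m$ is
$$\nu(z;m)=\frac1m\sum_{k=1}^m\Delta_k(z),\qquad \Delta_k(z)=\mathbb E_{S\sim\mathcal D^{k-1}}\big[U(S\cup\{z\})-U(S)\big].$$

As shown in [GKZ20], this is the expected Shapley payment to a seller who submits $z$ when $m-1$ others submit independent samples from $\mathcal D$. Its average over $z\sim\mathcal D$ is $(R_0-R_m)/m\le1/m$.

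**Definition 2.2.** A learner is *individually rational* if $\nu(z;m)\ge0$, and *truthful* if $\nu(z;m)\ge\nu(\bar z;m)$. Each condition is required for all $h\in\mathcal H$, all $\mathcal D$ labeled by $h$, all correct examples $z=(x,h(x))$ and all $m$.

Restricting the definition to examples of positive probability would change nothing, since one can mix a small atom at $z$ into $\mathcal D$ and take a limit.

Let $p_k(z)$ be the probability that $T\sim\mathcal D^k$ *refutes* the wrong label, meaning that no hypothesis in $\mathcal H$ is consistent with $T\cup\{\bar z\}$. Our main result is the following.

**Theorem 2.3.** There are absolute constants $c,C>0$ and a threshold $k_0(d)$ such that:

**(a)** Every class of VC dimension $d$ has a truthful learner which, for all $k\ge k_0(d)$, satisfies
$$\varepsilon_k\le C\,\frac{d\log k}{k\log\log k}\qquad\text{and}\qquad\Delta_k(z)-\Delta_k(\bar z)\ge\frac{p_k(z)}{2k}$$
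for every realizable $\mathcal D$ and correct $z$. For smaller $k$, it has $\Delta_k(z)=\Delta_k(\bar z)$.

**(b)** For homogeneous halfspaces in $\mathbb R^d$ with $d\ge3$, every truthful learner satisfies, for all $k\ge k_0(d)$,
$$\varepsilon_k\ge c\,\frac{d\log k}{k\log\log k}.$$

Thus every refutable lie is strictly unprofitable in a large enough market. When both labels of a point are consistent with $\mathcal D$, truthfulness forces their values to be equal. We prove (a) in Section 3 and (b) in Section 4.

**Example: thresholds.** Let $x$ be uniform on $[0,1]$, with label $1$ when $x\le1/2$. Suppose the learner puts its threshold at the largest positive example, or at $0$ if there is none. Its risk from $k-1$ examples is $(1-2^{-k})/k$. A seller at $x=1/2+\xi$ earns $0$ for the correct label. The wrong label reduces the risk to $\xi$, so it earns
$$\frac1m\sum_{k=1}^m\frac{1-2^{-k}}k-\xi,$$
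which is about $(\log m)/m$ for small $\xi>0$.

### 2.2 Values as leave-one-out errors

Let $\mathrm{loo}(T)=\sum_{z'\in T}\mathrm{err}(z'\mid T\setminus\{z'\})$ be the expected number of leave-one-out mistakes on $T$.

**Lemma 2.4.** For every learner, distribution and example $z$, we have $kR_{k-1}=\mathbb E_{T\sim\mathcal D^k}\,\mathrm{loo}(T)$ and
$$k\,\Delta_k(z)=\mathbb E_{T\sim\mathcal D^k}\big[\mathrm{loo}(T)-\mathrm{loo}(T\cup\{z\})+\mathrm{err}(z\mid T)\big].\tag{1}$$

*Proof.* Each of the $k$ terms of $\mathrm{loo}(T)$ has expectation $1-\mathbb E\,U(S)$, where $S\sim\mathcal D^{k-1}$. Each of the $k$ terms of $\mathrm{loo}(T\cup\{z\})-\mathrm{err}(z\mid T)$ has expectation $1-\mathbb E\,U(S\cup\{z\})$. Subtract. ∎

**Nonnegative values are free.** By (1), it is enough to make the number of leave-one-out mistakes constant.

**Theorem 2.5.** Every class of VC dimension $d$ has a learner with $\varepsilon_k\le d/(k+1)$ under which $\Delta_k(z)\ge0$ for all $k$, all realizable $\mathcal D$ and all correct $z$. For such $z$,
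$$\nu(z;m)=\frac1m\sum_{k=2d}^m\frac1k\,\mathbb E_{T\sim\mathcal D^k}\,\mathrm{err}(z\mid T).$$

*Proof.* Let $n=k+1$. If $n\le2d$, predict with a fair coin. Otherwise let $V$ be the set of labelings of the $k$ training points and the test point. Consider arrays $e_i(y)\in[0,1]$, indexed by $y\in V$ and $i\in[n]$, such that
$$e_i(y)+e_i(y^i)=1\ \text{ whenever }y^i\in V,\qquad\sum_ie_i(y)\le d.$$
The orientation theorem provides one. Choose the array minimizing $\sum_{y,i}(e_i(y)-1/2)^2$. It is unique, so it is compatible with permuting the points. It defines a learner whose error on coordinate $i$ of $y\in V$, given the other coordinates, is $e_i(y)$. On inconsistent training sets the learner flips a coin.

Suppose $\sum_ie_i(y)<d$ for some $y$. Then some $e_i(y)$ is below $1/2$. Increase it slightly, and decrease $e_i(y^i)$ equally if $y^i\in V$. This preserves feasibility and lowers the objective, a contradiction.

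Hence $\mathrm{loo}(T)=\min(|T|/2,d)$ for every consistent $T$. Lemma 2.4 gives the risk bound. It also gives $\Delta_k(z)=0$ for $k<2d$, and $k\Delta_k(z)=\mathbb E\,\mathrm{err}(z\mid T)$ for $k\ge2d$. ∎

**Some assumption on the labels is necessary.** If both labels of a point can occur, each is an honest report, and truthfulness requires them to have equal value. Demanding this for all distributions prevents learning.

**Proposition 2.6.** Suppose $\nu(z;m)=\nu(\bar z;m)$ for all $m$ whenever a finitely supported $\mathcal D$ gives both $z$ and $\bar z$ positive probability. Then the learner's predictions do not depend on the training labels.

*Proof.* By continuity, and by subtracting consecutive sums, $\Delta_k(z)=\Delta_k(\bar z)$ for all $k$, all $z$ and all finitely supported $\mathcal D$. A symmetric function with mean zero under every such $\mathcal D^k$ vanishes identically, as one sees by comparing coefficients in the probabilities of the atoms.

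Fix $n=k+1$ points. For a labeling $y$, let $e_i(y)$ be the leave-one-out error at $i$ and let $F(y)=\sum_ie_i(y)$. By (1), $F(y)-e_i(y)=F(y^i)-e_i(y^i)$. Since $e_i(y)+e_i(y^i)=1$,
$$e_i(y)=\tfrac12\big(1+F(y)-F(y^i)\big).$$
Summing gives $F(y)-n/2=\frac12\sum_i(F(y)-F(y^i))$. The operator on the right multiplies Fourier coefficients of degree $j$ by $j$. So $F-n/2$ has only degree-one terms, and $e_i(y)$ depends only on $y_i$. ∎

## 3 Constructing Truthful Learners

The equation in the last proof has only trivial solutions on the whole cube. For realizable data we need it only near $V$, where it has many more.

For $f:\{0,1\}^n\to\mathbb R$, let $Pf(y)=\frac1n\sum_if(y^i)$, and define
$$e_i^f(y)=\tfrac12\big(1+f(y)-f(y^i)\big),\qquad\mathcal Ef=\sum_ie_i^f=\tfrac n2(1+f-Pf).$$
The map $\mathcal E$ is affine. If $f$ is $1$-Lipschitz, then $e_i^f\in[0,1]$.

Suppose we assign to each set of labelings $V\subseteq\{0,1\}^n$ a $1$-Lipschitz *score* $F=F_V$, compatibly with permutations of the coordinates. This defines a learner for $k=n-1$ examples. It forms $V$ from the training points and the test point. Given training labels $y$, it predicts $1$ with probability $\frac12(1+F(y,0)-F(y,1))$. Its leave-one-out errors are then $e_i^F$, and $\mathrm{loo}=\mathcal EF$. Let $\iota(y)$ equal $0$ on $V$ and $1$ elsewhere.

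**Lemma 3.1.** Suppose that for some $\kappa\ge0$ and every $V$,
$$\mathcal EF-F=\kappa\,\iota\quad\text{at all points within distance $1$ of }V.\tag{2}$$
Then $\Delta_k(z)-\Delta_k(\bar z)=\kappa\,p_k(z)/k$ for every realizable $\mathcal D$ and correct $z$. If also $F\le M$ on every $V$, then $\varepsilon_k\le M/n$.

*Proof.* Let $y\in V$ be the labeling of $T\cup\{z\}$, with $z$ in position $n$. Then $\mathrm{err}(\bar z\mid T)-\mathrm{err}(z\mid T)=F(y^n)-F(y)$. By (1),
$$k\big(\Delta_k(z)-\Delta_k(\bar z)\big)=\mathbb E\big[(\mathcal EF-F)(y^n)-(\mathcal EF-F)(y)\big]=\kappa\Pr[y^n\notin V].$$
On $V$ we have $\mathrm{loo}=F$, so Lemma 2.4 bounds the risk. ∎

### 3.1 Obtaining exact incentives

Our starting scores come from exponential weights.

**Lemma 3.2.** Let $\rho$ be a nonzero measure on $\{0,1\}^n$ of mass at most $1$, and let $\lambda>0$. Set
$$Z(y)=\sum_h\rho(h)e^{-\lambda|y-h|},\qquad f=-\lambda^{-1}\log Z.$$
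Given $y$, draw $H=h$ with probability $\rho(h)e^{-\lambda|y-h|}/Z(y)$, and let $q_i(y)=\Pr[H_i\ne y_i]$. Then $f$ is nonnegative and $1$-Lipschitz, and
$$e_i^f\le\frac{e^{2\lambda}}{2\lambda}\,q_i,\qquad\mathcal Ef\le\frac{e^{2\lambda}}{2\lambda}\,f.$$

*Proof.* We have $Z\le1$ and $Z(y^i)/Z(y)=(1-q_i)e^{-\lambda}+q_ie^\lambda$. Hence $f\ge0$ and
$$e_i^f=\frac1{2\lambda}\log\big(1+(e^{2\lambda}-1)q_i\big)\in[0,1].$$
This gives the Lipschitz property and the first inequality. Since $\mathbb E\,e^{\lambda|y-H|}\le1/Z(y)$, Jensen's inequality gives $\sum_iq_i(y)=\mathbb E|y-H|\le f(y)$. ∎

The next lemma corrects any score for which $f$ and $\mathcal Ef$ are both small. Define the linear operator
$$\mathcal Lu=\tfrac n2(u-Pu)-u,\qquad\text{so that}\qquad\mathcal Ef-f=\tfrac n2+\mathcal Lf.$$

**Lemma 3.3.** Let $1\le\theta\le K\le n/80$. Let $\chi\ge0$ be $1$-Lipschitz, and suppose $\mathcal E\chi\le n/8$ on $\Omega=\{\chi<\theta\}$. Put $w=\max(\theta+1-\chi,0)$, so that $w\le2K$.

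**(i)** Let $\Omega'\subseteq\Omega$ and $a,c\ge0$. If $\mathcal L\delta\le c$ on $\Omega'$ and $\delta\le a$ outside $\Omega'$, then $\delta\le a+4(a+c)w/n$ everywhere.

**(ii)** Let $f\ge0$ be $1$-Lipschitz, with $f\le K$ and $\mathcal Ef\le K$ on $\Omega$. There is a unique $g$ with
$$\mathcal Eg-g=\iota\ \text{ on }\Omega,\qquad g=f\ \text{ outside }\Omega.\tag{3}$$
It satisfies $|g-f|\le8Kw/n$, it is at most $2K$ on $\Omega$, and it is $(1+40K/n)$-Lipschitz.

*Proof.* (i) Every neighbor of a point of $\Omega$ has $\chi<\theta+1$. So on $\Omega$,
$$w-Pw=P\chi-\chi=1-\tfrac2n\mathcal E\chi\ge\tfrac34,\qquad\mathcal Lw\ge\tfrac{3n}8-2K\ge\tfrac n4.$$
Let $v=\delta-a$, so that $\mathcal Lv\le a+c$ on $\Omega'$. We may assume $t=\max_{\Omega'}v/w$ is positive. Then $v-tw\le0$ everywhere, with equality at some $y\in\Omega'$. At that point,
$$\mathcal L(v-tw)=-\tfrac n2P(v-tw)\ge0.$$
Hence $a+c\ge tn/4$, as required.

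(ii) Write $g=f+u$, with $u=0$ outside $\Omega$. Equation (3) becomes $\mathcal Lu=\iota+f-\mathcal Ef$ on $\Omega$. Part (i), applied to $\pm u$ with $a=c=0$, shows that this square linear system has trivial kernel. So it has a unique solution. Its right side is at most $2K$ in absolute value, and (i) gives $|u|\le8Kw/n$. In particular, $g\le K+16K^2/n\le2K$ on $\Omega$.

For the Lipschitz bound, fix $i$ and set
$$\delta(y)=g(y)-g(y^i),\qquad\Omega'=\{y:\ y,y^i\in\Omega\}.$$
Since $\mathcal L$ commutes with flipping a coordinate, $\mathcal L\delta(y)=\iota(y)-\iota(y^i)\le1$ on $\Omega'$. Outside $\Omega'$, one of $y,y^i$ has $u=0$ and the other has $w\le2$. There $\delta\le1+16K/n\le2$. By (i), everywhere
$$\delta\le1+\frac{16K}n+\frac{12}n\cdot2K=1+\frac{40K}n.\qquad∎$$

Mixing in a fair coin restores the Lipschitz constant $1$, which gives the following learner.

> **Algorithm 1: Truthful-Predict**
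>
> **Fix:** *for each $V$, a pair $(\Omega,f)$ as in Lemma 3.3, with $\Omega$ containing every point within distance $1$ of $V$; a weight $\eta\in[40K/n,1]$*
>
> **Given:** *$n-1$ training points with labels $y$; a test point*
>
> 1. Let $V$ be the set of labelings of all $n$ points by $\mathcal H$.
> 2. Solve (3) for $g$.
> 3. Set $F=(1-\eta)g+\eta n/2$.
> 4. Predict $1$ with probability $\frac12(1+F(y,0)-F(y,1))$.

The score $F$ is $1$-Lipschitz because $(1-\eta)(1+\eta)\le1$. The constant $n/2$ is fixed by $\mathcal E$, so $F$ satisfies (2) with $\kappa=1-\eta$. If the pairs $(\Omega,f)$ are compatible with permutations, then so is $F$, by uniqueness. Lemma 3.1 now gives, for $k=n-1$,
$$\Delta_k(z)-\Delta_k(\bar z)=(1-\eta)\frac{p_k(z)}k,\qquad\varepsilon_k\le\frac{2K}n+\frac\eta2.\tag{4}$$

### 3.2 Reaching the optimal rate

Taking $\lambda=1$ and $\rho$ uniform on $V$ gives $K=O(d\log n)$. A larger $\lambda$ makes $f$ smaller, but Lemma 3.2 then loses a factor of about $e^{2\lambda}$ in $\mathcal Ef$. Optimizing $\rho$ over the whole cube avoids this loss. The result is the following lemma, proved in Appendix A.

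**Lemma 3.4.** Let $s\ge1$ and let $n$ be sufficiently large in terms of $s$. Suppose a nonempty set $\Omega\subseteq\{0,1\}^n$ has at most $(|I|+1)^s$ restrictions to each $I\subseteq[n]$. Then there is a $1$-Lipschitz $f\ge0$ on $\{0,1\}^n$ such that
$$\max\{f(y),\mathcal Ef(y)\}\le\frac{48\,s\log(n+1)}{\log\log n}\qquad\text{for all }y\in\Omega.$$

*Proof of Theorem 2.3(a).* Let $n=k+1$ be large in terms of $d$. Let $\chi$ be the function from Lemma 3.2 with $\rho$ uniform on $V$ and $\lambda=\frac13\log(n+1)$. Since $|V|\le(n+1)^d$,
$$\mathrm{dist}(y,V)\le\chi(y)\le\mathrm{dist}(y,V)+3d.$$
Take $\theta=3d+2$ and $\Omega=\{\chi<\theta\}$. Then $\Omega$ contains all points within distance $1$ of $V$. On $\Omega$ we have $\mathcal E\chi\le(n+1)^{2/3}\theta\le n/8$.

Every point of $\Omega$ is within distance $3d+1$ of $V$, so $\Omega$ has at most $(|I|+1)^{4d+1}$ restrictions to $I$. Lemma 3.4 supplies $f$ with
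$$K=\frac{48(4d+1)\log(n+1)}{\log\log n},$$
and $\theta\le K\le n/80$ for large $n$. Its conclusions are preserved by convex combinations. We may therefore replace $f_V(y)$ by the average of $f_{\sigma V}(\sigma y)$ over coordinate permutations $\sigma$, which makes the choice compatible with permutations.

Run Algorithm 1 with $\eta=40K/n\le1/2$. By (4), $\varepsilon_k\le22K/n$ and $\Delta_k(z)-\Delta_k(\bar z)\ge p_k(z)/(2k)$. For the remaining small $k$, predict with a fair coin. Summing over $k\le m$ proves truthfulness. ∎

### 3.3 Meeting both requirements

Truthfulness compares labelings of the same points. Individual rationality also compares samples of different sizes, so the scores must fit together when a point is added. Uniform exponential weights have this property, as we show in Appendix B.

**Theorem 3.5.** Every class of VC dimension $d$ has a learner with $\varepsilon_k=O(d\log(k+2)/k)$ for all $k\ge1$ such that
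$$\Delta_k(z)\ge\max\{0,\Delta_k(\bar z)\}$$
for all $k$, all realizable $\mathcal D$ and all correct $z$.

## 4 Case Study: Pricing Data for Linear Classifiers

Let $\mathcal H$ consist of the halfspaces $x\mapsto\mathbf 1[\langle\omega,x\rangle\le0]$ in $\mathbb R^d$. A broker might tolerate some profit from lying. Call a learner *$\Gamma$-truthful* if
$$\nu(\bar z;m)\le\nu(z;m)+\Gamma/m$$
under the quantifiers of Definition 2.2. Recall that the average price is at most $1/m$.

**Theorem 4.1.** There is an absolute $c>0$ such that the following holds. Let $d\ge3$ and $\Gamma\ge0$, let $m$ be sufficiently large in terms of $d$, and put $N=\lceil e^{16\Gamma}(m+1)\rceil$. Every $\Gamma$-truthful learner for $\mathcal H$ has
$$\max_{m<k\le N}\varepsilon_k\ge c\,\frac{d\log N}{N\log\log N}.$$

The case $\Gamma=0$ is Theorem 2.3(b). The general case shows that a learner with $\varepsilon_k=o(\log k/(k\log\log k))$ is not $\Gamma$-truthful for any finite $\Gamma$. This includes the one-inclusion predictor [HLW94] and every optimal PAC learner, such as that of [Han16].

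The proof moves the target down a tree. At each branching, the learner must predict $0$ on most of the available branches, so moving into one creates new errors. Truthfulness prevents the new labels from compensating by reducing the error elsewhere. The errors therefore add up.

*Proof.* **Trees as halfspaces.** Given a finite rooted tree, assign intervals $[a_u,b_u]$ to its nodes so that the intervals of the children of each node are disjoint and lie strictly inside its own. For a node $v$, choose $t_v$ inside its interval and outside those of its children. Set
$$x_u=(1,-a_u-b_u,a_ub_u),\qquad\omega_v=(t_v^2,t_v,1).$$
Then $\langle\omega_v,x_u\rangle=(t_v-a_u)(t_v-b_u)$. So $\omega_v$ gives label $1$ exactly to the path from the root to $v$. Placing $r=\lfloor d/3\rfloor$ trees in orthogonal coordinate blocks lets us choose one such path in each tree independently.

**The distributions.** Put $\alpha=1/(8N)$, and let $b$ be the largest even integer with $2rb^b\alpha\le1$. For large $m$, we have $b\ge\frac12\log N/\log\log N$. Take $r$ complete $b$-ary trees of depth $b$. Replace each edge by a *chain* of $q$ nodes ending at the child, where $q$ will be large.

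Give each chain node mass $\mu=\alpha/q$. There are at most $2rb^b$ chains, and we put the remaining mass on a root. For a tuple $v$ of nodes, one in each tree, let $\mathcal D_v$ be this distribution labeled by the corresponding paths.

Let $\sigma=\sum_{m<k\le N}1/k\ge16\Gamma$. Let $\mathbf k$ be a random size in $(m,N]$ with $\Pr[\mathbf k=k]=1/(\sigma k)$. Write $\bar R(v)=\mathbb E\,R_{\mathbf k}(\mathcal D_v)$ and $\varepsilon=\max_{m<k\le N}\varepsilon_k$, so that $0\le\bar R\le\varepsilon$. Let $e_v(x)$ be the probability of misclassifying $x$ after training on $\mathbf k$ samples from $\mathcal D_v$.

**Changing one label.** Extend one path by a single node $x$. Let $\mathcal D^-$ be the distribution conditioned on avoiding $x$, which is the same before and after the change. Put $\gamma_k=\Delta_k((x,0))-\Delta_k((x,1))$, computed under $\mathcal D^-$.

Each label of $x$ is correct for some halfspace labeling $\mathcal D^-$. Hence $|\sum_{k\le j}\gamma_k|\le\Gamma$ for every $j$, and
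$$\big|\mathbb E[\mathbf k\gamma_{\mathbf k}]\big|=\frac1\sigma\Big|\sum_{m<k\le N}\gamma_k\Big|\le\frac18.$$

Now expand the risk according to how often $x$ occurs among the $k$ training points and the test point. The terms with no occurrence are unchanged, and two or more occurrences have probability $O(N^2\mu^2)$. So $R_k$ changes by
$$\mu\Big(k\gamma_k+1-2\,\mathbb E_{T\sim(\mathcal D^-)^k}\,\mathrm{err}((x,0)\mid T)\Big)+O(N^2\mu^2).\tag{5}$$
Here $k\gamma_k$ comes from one occurrence in training, and the other two terms come from one occurrence as the test point.

**Crossing one chain.** Let $v$ consist of nodes of the original trees. Obtain $v'$ by extending one path across a chain $J$, a node at a time. At each step, $\mathcal D^-$ is within total variation distance $\alpha$ of $\mathcal D_v$. So the error probability in (5), averaged over $\mathbf k$, is at most $e_v(x)+N\alpha=e_v(x)+1/8$.

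Choose $q$ so that the remainder in (5) is at most $\mu/8$ in absolute value. Each step then changes $\bar R$ by at least $\mu(1/2-2e_v(x))$. Therefore
$$\bar R(v')\ge\bar R(v)+\frac\alpha2-2\sum_{x\in J}\mu\,e_v(x).\tag{6}$$

**Descending.** Start at the roots and cross $rb/2$ chains in succession. Before each move, at least half of the $r$ paths have not reached a leaf, so at least $rb/2$ disjoint chains are available. Their total error mass is at most $\bar R(v)\le\varepsilon$. Choose one whose error mass is at most $2\varepsilon/(rb)$. Summing (6) gives
$$\varepsilon\ge\frac{rb}2\Big(\frac\alpha2-\frac{4\varepsilon}{rb}\Big).$$
Hence $\varepsilon\ge rb\alpha/12=rb/(96N)$. ∎

## 5 Discussion

Whether Shapley values reward correct data depends on the learner. Every learnable class admits a learner under which they do. Nonnegative prices cost nothing in the minimax rate. Truthful prices cost a factor of order $\log k/\log\log k$, which linear classifiers cannot avoid.

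The results concern realizable data, sellers who hold one example each, and misreports of the label. Our learners are randomized and improper, and we make no claim of computational efficiency. They incur their worst-case order of error even on easy distributions, and the threshold $k_0(d)$ in Theorem 2.3 is large.

One quantitative gap remains. For both requirements together, Theorems 3.5 and 4.1 differ by a factor of $\log\log k$. Closing it with our method would require scores as in Lemma 3.4 that also fit together across sample sizes.

## Appendix A: Scores of Optimal Size

We prove Lemma 3.4. Set
$$\Lambda=s\log(n+1)\ge\log|\Omega|,\qquad\lambda=\tfrac16\log\log n\ge1,\qquad L=\lceil e^{2\lambda}\rceil.$$
The claimed bound is $8\Lambda/\lambda$. Write $y\triangle h$ for the set of coordinates where $y$ and $h$ differ, and $\mathrm{Ent}$ for Shannon entropy.

**Reduction to an average.** The nonnegative $1$-Lipschitz functions with $f\le2\Lambda/\lambda$ on $\Omega$ form a compact convex set. By the minimax theorem, it suffices to find, for each distribution on $\Omega$, such an $f$ for which $\mathcal Ef$ has mean at most $8\Lambda/\lambda$. Since $\mathcal Ef\ge0$, averaging the distribution with the uniform one costs at most a factor of two. So we fix a distribution $\pi\ge1/(2|\Omega|)$ on $\Omega$ and aim for
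$$\mathbb E_\pi\,\mathcal Ef\le4\Lambda/\lambda.$$

**Choosing the weights.** Let the probability measure $\rho$ on $\{0,1\}^n$ maximize $\sum_y\pi(y)\log Z(y)$, with $Z$ and $f$ as in Lemma 3.2. The partial derivatives of this objective have $\rho$-average $1$. Optimality therefore gives
$$\sum_y\pi(y)\frac{e^{-\lambda|y-h|}}{Z(y)}\le1\quad\text{for every }h\in\{0,1\}^n,\tag{7}$$
with equality on the support of $\rho$. Taking $h\in\Omega$ and keeping only the term $y=h$ shows that $Z\ge\pi$ on $\Omega$. Hence $f\le\log(2|\Omega|)/\lambda\le2\Lambda/\lambda$ there.

Draw $Y\sim\pi$. Given $Y$, draw $H_1,\dots,H_L$ independently as in Lemma 3.2. Given all of these, draw $Y_1,\dots,Y_L$ independently, with $Y_j$ following the conditional law of $Y$ given $H_j$. Put
$$A_j=Y\triangle H_j,\qquad A_j'=Y_j\triangle H_j.$$
By Lemma 3.2, $e_i^f\le\min(1,Lq_i)\le2(1-(1-q_i)^L)$. Thus
$$\mathbb E_\pi\,\mathcal Ef\le2\,\mathbb E\,|A_1\cup\dots\cup A_L|.\tag{8}$$
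It remains to bound the expected size of this union by $2\Lambda/\lambda$.

**Large differences have large entropy.** By the equality case of (7), the conditional law of $Y$ given $H_j=h$ is $\pi(y)e^{-\lambda|y-h|}/Z(y)$. Fix $B\subseteq[n]$. Flipping $h$ on $B$ reduces its distance by $|B|$ to every $y$ with $y\triangle h\supseteq B$. Applying (7) to the flipped vector gives
$$\Pr[A_j\supseteq B\mid H_j]\le e^{-\lambda|B|}.$$
Consequently, every random set $B\subseteq A_j$ satisfies
$$\lambda\,\mathbb E|B|\le\mathrm{Ent}(B\mid H_j).\tag{9}$$
This remains true if we also condition on any variable that is independent of $Y$ given $H_j$, such as $Y_j$. Inequality (9) holds likewise for random subsets of $A_j'$. In particular, $\mathbb E|A_j|$ and $\mathbb E|A_j'|$ are at most $\Lambda$.

**A common center.** Let $I$ contain each coordinate with probability $\Lambda^{-2}$, independently of everything else. From now on, all entropies are conditioned on $I$, which preserves (9). Let $C$ be the lexicographically first element of $\Omega$ that agrees with $Y$ on $I$.

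When $A_j\cap I=\emptyset$, the center $C$ is determined by $H_j$ and $I$. The opposite event has probability at most $1/\Lambda$. Therefore
$$\mathrm{Ent}(C\mid H_j)\le\log2+\Lambda^{-1}\log|\Omega|\le2.\tag{10}$$

For a vector $u$, write $\hat u=u\triangle C$. A union bound over $\Omega$ gives $\Pr[|\hat Y|\ge t]\le e^{\Lambda-t/\Lambda^2}$, so $\mathbb E|\hat Y|\le\Lambda^3+\Lambda^2$. By the triangle inequality, each of $\hat Y$, $\hat H_j$ and $\hat Y_j$ has expected size at most $4\Lambda^3$.

Put $\tau=s\log(4\Lambda^3+1)$. The hypothesis on $\Omega$ and Jensen's inequality give the following *restriction bound*: given a random set of expected size at most $4\Lambda^3$, the restriction to it of any $\Omega$-valued random vector has conditional entropy at most $\tau$.

**Covering the union.** Define
$$G_0=\hat Y,\qquad G_j=G_{j-1}\cap\hat Y_j,\qquad B_j=G_{j-1}\cap A_j=G_{j-1}\setminus\hat H_j.$$
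We claim that
$$\bigcup_jA_j\subseteq\bigcup_j\Big(B_j\cup(A_j\cap\hat H_j)\cup(A_j'\cap\hat H_j)\Big).\tag{11}$$
Let $i\in A_j$. If $i\notin\hat Y$, then $i\in A_j\cap\hat H_j$. Otherwise, take the largest $l\le j$ with $i\in G_{l-1}$. If $i\in A_l$, then $i\in B_l$. If not, then $l<j$, so $i\notin\hat Y_l$, while $i\in\hat H_l$. Hence $i\in A_l'\cap\hat H_l$, which proves the claim.

Given $H_j$ and $C$, the last two sets in (11) are determined by the restrictions of $Y$ and $Y_j$, respectively, to $\hat H_j$. By (9), (10) and the restriction bound,
$$\lambda\,\mathbb E|A_j\cap\hat H_j|\le2+\tau,\qquad\lambda\,\mathbb E|A_j'\cap\hat H_j|\le2+\tau.\tag{12}$$

**Telescoping.** The set $B_j$ is determined by $H_j$, $C$ and $G_{j-1}$. By (9) and the chain rule,
$$\lambda\,\mathbb E|B_j|\le\mathrm{Ent}(B_j\mid H_j,Y_j)\le\mathrm{Ent}(C\mid H_j)+\mathrm{Ent}(G_j\mid C,Y_j)+\mathrm{Ent}(G_{j-1}\mid C,G_j).$$
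The first term is at most $2$. Given $C$ and $Y_j$, the set $G_j$ is determined by the restrictions of $Y,Y_1,\dots,Y_{j-1}$ to $\hat Y_j$, so the second term is at most $L\tau$. The third equals
$$\mathrm{Ent}(G_{j-1}\mid C)-\mathrm{Ent}(G_j\mid C)+\mathrm{Ent}(G_j\mid C,G_{j-1}).$$
Its last summand is at most $\tau$, by the restriction bound for $Y_j$ on $G_{j-1}$.

Sum over $j$, using $\mathrm{Ent}(G_0\mid C)\le\Lambda$, and add (12). By (11),
$$\lambda\,\mathbb E\,|A_1\cup\dots\cup A_L|\le\Lambda+L\big(6+(L+3)\tau\big).$$
The second term is $O(s(\log n)^{2/3}\log\Lambda)$, which is at most $\Lambda$ for large $n$. Together with (8), this completes the proof. ∎

## Appendix B: Truthfulness with Nonnegative Values

We prove Theorem 3.5.

**The learner.** For $n$ points with labeling set $V$, put
$$\Lambda_n=d\log(n+1),\qquad K_n=4(\Lambda_n+2),\qquad\eta_n=\min(1,800K_n/n).$$
The sequence $K_n/n$ is decreasing. If $\eta_n=1$, use $F=n/2$, which is a fair coin. Otherwise set
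$$\phi(y)=-\log\sum_{h\in V}e^{-|y-h|},\qquad f=\chi=\Lambda_n+\phi,\qquad\theta=\Lambda_n+2.$$
Lemma 3.2, with $\lambda=1$ and mass $e^{-\Lambda_n}$ on each point of $V$, gives $f\ge0$ and $\mathcal Ef\le4f$. So Lemma 3.3 applies with
$$K=K_n,\qquad\Omega=\{\phi<2\},\qquad w=\max(3-\phi,0).$$
The set $\Omega$ contains every point within distance $1$ of $V$. Run Algorithm 1 with $\eta=\eta_n$. By (4), $\varepsilon_{n-1}\le402K_n/n$ and $\Delta_k(z)\ge\Delta_k(\bar z)$. It remains to show that $\Delta_k(z)\ge0$ for correct $z$.

**The marginal value.** Fix $k$ points and one additional point. A superscript $+$ denotes objects built on all $k+1$ points. For a function $u^+$ on the larger cube, define
$$\tilde u(y)=\tfrac12\big(u^+(y,0)+u^+(y,1)-1\big).$$
On consistent samples $\mathrm{loo}=F$, so (1) becomes
$$k\,\Delta_k(z)=\mathbb E\big[F(y)-\tilde F(y)\big],\tag{13}$$
where $y\in V$ is the labeling of $T$.

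If $\eta_{k+1}=1$, both terms equal $k/2$. Otherwise
$$\tilde F=(1-\eta_{k+1})\tilde g+\eta_{k+1}k/2.$$
If in addition $\eta_k=1$, then (13) is nonnegative, because $\tilde g\le2K_{k+1}\le k/2$ on $V$. Assume from now on that $\eta_k<1$, and write $K=K_k$.

**Comparing consecutive sizes.** We show that
$$\tilde g-g\le49K/k.\tag{14}$$

Adding a point multiplies each term in the sum defining $\phi$ by $1$, $e^{-1}$ or $1+e^{-1}$. The two factors for the two labels of the new point have product at least $e^{-1}$. By Cauchy–Schwarz, $\tilde\phi\le\phi$, and so
$$\tilde f-f\le\Lambda_{k+1}-\Lambda_k\le K/k.$$
These factors and the Lipschitz property also show that $\phi(y)$, $\phi^+(y,0)$ and $\phi^+(y,1)$ are pairwise within $1$.

Let $\Omega'=\{y\in\Omega:\ (y,0),(y,1)\in\Omega^+\}$. For $y\notin\Omega'$, one of these three numbers is at least $2$. So $w(y)$, $w^+(y,0)$ and $w^+(y,1)$ are all at most $2$. By Lemma 3.3(ii), each of the three corrections $g-f$ and $g^+-f^+$ at these points has absolute value at most $16K/k$. Thus
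$$\tilde g-g\le33K/k\le1\qquad\text{outside }\Omega'.$$

The errors on the two labels of the new point sum to $1$, which gives
$$\mathcal E\tilde g(y)=\tfrac12\big(\mathcal Eg^+(y,0)+\mathcal Eg^+(y,1)-1\big).$$
By (3), on $\Omega'$,
$$\mathcal L(\tilde g-g)=\tfrac12\big(\iota^+(y,0)+\iota^+(y,1)\big)-\iota(y)\le1.$$
Lemma 3.3(i), with $a=33K/k$ and $c=1$, now yields (14).

**The decreasing coin weight covers the difference.** We have $k(K_{k+1}-K_k)\le4d\le K/2$. Therefore
$$\eta_k-\eta_{k+1}=800\,\frac{K-k(K_{k+1}-K_k)}{k(k+1)}\ge\frac{200K}{k^2}.$$
On $V$ we have $g\le2K\le k/4$, so
$$F-\tilde F=(\eta_k-\eta_{k+1})\Big(\frac k2-g\Big)-(1-\eta_{k+1})(\tilde g-g)\ge\frac{50K}k-\frac{49K}k>0.$$
By (13), $\Delta_k(z)\ge0$. ∎
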